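# An online Johnson–Lindenstrauss lemma with optimal dimension for sequences of unknown length

Claude

*Autonomous unpublished manuscript*

**Abstract**

*A random projection can shorten vectors one at a time as they arrive. However, its projection dimension must be fixed beforehand, and the right value depends on the length of the sequence. Coordinates cannot simply be added later, because the vectors already stored do not have them. Elkin, Filtser and Neiman asked whether, even with the whole sequence known in advance, distances can be kept within 1+ε while the j-th vector uses only its first polylog(j) coordinates. In this paper I determine the right number of coordinates, and I attain it online. The j-th vector is embedded on arrival into the first exp(O(1/√ε))·log j coordinates and is never changed. With high probability all distances in the infinite sequence are kept within 1+ε. I also prove that exp(Ω(1/√ε))·log j coordinates are necessary, even offline. So the logarithmic dimension of the Johnson–Lindenstrauss lemma survives when the length is unknown, but its polynomial dependence on 1/ε does not.*

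## 1. Introduction and related work

The JL lemma (Johnson and Lindenstrauss, 1984) embeds $n$ vectors into $k=O(\varepsilon^{-2}\log n)$ dimensions with distortion $1+\varepsilon$. Methods built on it, such as Linformer (Wang et al., 2020), inherit $k$ as a hyperparameter. Verma (2021) proposed two steps to weaken this dependence for self-attention:

1. Bracket a product of stochastic matrices so that its inner dimension drops out.
2. Apply the JL estimate to a few rows only, and carry it to the other rows through a matrix $\Gamma$.

The proof of Lemma 1 loosely resembles these two steps, but we study a different problem. Vectors arrive one by one, their number is unknown, and each must immediately receive a short, final image. Shorter images are padded with zeros when they are compared.

**Theorem 1.** There is an absolute constant $C$ such that for every $0<\varepsilon<1$ there is a randomized algorithm with the following properties. It reads $x_1,x_2,\ldots\in\ell_2$ and outputs $y_j$ after seeing only $x_1,\dots,x_j$. The vector $y_j$ is zero outside its first $e^{C/\sqrt\varepsilon}\log(2j)$ coordinates. For every sequence chosen independently of the algorithm's coins, with probability at least $1-\varepsilon$,

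$$(1-\varepsilon)\|x_i-x_j\|^2\le\|y_i-y_j\|^2\le(1+\varepsilon)\|x_i-x_j\|^2\quad\text{for all }i,j.\tag{1}$$

**Theorem 2.** Let $0<\varepsilon\le1/400$ and let $N\ge2^{1/\sqrt\varepsilon}$ be an integer. There is a finite sequence $(x_j)$ such that, for any vectors $(y_j)$ satisfying (1), the span of $y_1,\dots,y_N$ has dimension at least $\frac1{42}\,2^{1/(20\sqrt\varepsilon)}\log N$.

The offline version is called prioritized dimension reduction and goes back to Elkin, Filtser and Neiman (2015). The closest earlier work is Mahabadi, Makarychev, Makarychev and Razenshteyn (2018). They record the question of distortion $1+\varepsilon$ with $\operatorname{polylog}j$ coordinates as their Open Problem 2. Their method projects a prefix, extends the map to later points using extra coordinates, and repeats. Each round multiplies the distortion by about 3. Table 1 compares the results.

| Method | Distortion | Coordinates of the $j$-th vector | Setting |
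|---|---|---|---|
| Gram–Schmidt | $1$ | $j$ | online |
| Random projection | $1+\varepsilon$ | $O(\varepsilon^{-2}\log n)$ | online, $n$ known |
| Elkin et al. (2015) | $O_\varepsilon(\log^{4+\varepsilon}j)$ | $O_\varepsilon(\log^4j)$ | offline |
| Mahabadi et al. (2018) | $O(\log\log j)$ | $O_\varepsilon(\log^{3+\varepsilon}j)$ | offline |
| Mahabadi et al. (2018) | $(3+\varepsilon)^t$ | $O_\varepsilon(\log j\,\log^{1/t}n)$ | offline |
| This paper | $1+\varepsilon$ | $e^{\Theta(1/\sqrt\varepsilon)}\log j$ | online, $n$ unknown |

**Table 1:** Distortion among the first $j$ vectors and number of coordinates used, for a sequence of length $n$.

Filtser, Gottlieb and Krauthgamer (2020) obtained distance labels of $O(\varepsilon^{-2}\log j)$ words with a non-Euclidean decoder. Theorem 2 shows that Euclidean vectors cannot match such labels.

Theorem 1 also has a consequence for general metrics. Bartal, Filtser and Neiman (2019) embed any finite ordered metric space into $\ell_2$ without contraction, so that distances from the $j$-th point expand by $O(\log 2j)$. Composing with Theorem 1 keeps this distortion and uses $O(\log 2j)$ coordinates for the $j$-th point. This lowers both exponents of Elkin et al. to 1 for Euclidean targets.

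We keep the project-then-extend plan of Mahabadi et al. and add two things. The first is an extension theorem that has a very small error and keeps almost all of every distance in few dimensions. The second is a recursion that runs the rounds side by side on orthogonal blocks, so that their errors do not accumulate. Three tools are classical: the duality between extension problems and weighted graphs (Ball, 1992), the Schur complement of a Laplacian, and the passage between maps and monotone vector fields (Minty, 1962).

## 2. Background

We write $\log$ for the logarithm to base 2. For a map $Y$ and a pair $e=\{p,p'\}$, let $\Delta_eY=Y(p)-Y(p')$. We drop $e$ when it is clear.

**Energy:**
For real weights $c_e$ on the pairs of a finite set $B$, put

$$\langle Y,Y'\rangle_c=\sum_ec_e\langle\Delta_eY,\Delta_eY'\rangle=\operatorname{tr}(Y^TL_cY').$$

Here maps on $B$ are matrices with one row per point, and $L_c$ is the weighted Laplacian. For positive weights we write $\|Y\|_c^2=\langle Y,Y\rangle_c$ and call this the energy of $Y$.

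**JL lemma (Achlioptas, 2003):**
Let $\Pi$ have $k$ rows and independent uniform entries $\pm1/\sqrt k$. For every vector $x$ and $0<\delta<1$,

$$\Pr\left(\left|\|\Pi x\|^2-\|x\|^2\right|>\delta\|x\|^2\right)\le2e^{-k\delta^2/12}.$$

**Convex alternative (Fan, Glicksberg and Hoffman, 1957):**
Take finitely many real convex functions on a convex set. If every convex combination of them is below 1 at some point, then there is a point where all of them are below 1.

**Two-constants estimate:**
Let $h$ be holomorphic near the disc $|z|\le1/2$. Suppose $|h|\le2$ on this disc and $|h|\le2\delta$ on its real diameter, where $\delta\le1$. Then the $i$-th Taylor coefficient of $h$ has modulus at most $2\cdot4^i\delta^{1/3}$.

To see this, let $\theta(z)$ be the angle subtended by the diameter at $z$. On each half disc, $\omega=2\theta/\pi-1$ is harmonic, equals 1 on the diameter and equals 0 on the arc. The maximum principle gives $|h|\le2\delta^{\omega}$. For $|z|\le1/4$ we have $\theta\ge2\arctan2>2\pi/3$, so $\omega\ge1/3$. Now apply Cauchy's estimate on $|z|=1/4$.

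## 3. Method

### 3.1 Proof that a guarantee on some points carries over to the whole space

**Theorem 3.** Let $M\ge64$ and $1\le q\le M/2$ be integers, and let $\delta=e^{-30M}$. Suppose $\emptyset\ne D\subset\mathbb R^d$ and $f:D\to\mathbb R^k$ preserves squared distances within $1\pm\delta$. Then there are maps $G:\mathbb R^{d+k}\to\mathbb R^{d+k}$ and $W:\mathbb R^{d+k}\to\ell_2$ with

$$G(a,0)=(0,f(a)),\qquad W(a,0)=0\qquad(a\in D),$$

such that for any two points at distance $\rho$,

$$\left|\|\Delta G\|^2+\|\Delta W\|^2-\rho^2\right|\le\frac{256\,q}{M^2}\rho^2,\qquad\|\Delta W\|^2\le\frac{256}{q}\rho^2.$$

We call $W$ the *waste*. Taking $q=\lfloor M/2\rfloor$ and discarding $W$ gives an extension inside $\mathbb R^{d+k}$ with distortion $1+O(1/\log(1/\delta))$ as $\delta\to0$. Taking $q$ constant gives error $O(1/\log^2(1/\delta))$, which is the best possible order by Theorem 1.3 of Mahabadi et al. We will take $q$ to be a large constant, so that the waste is also small.

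Let $J(u,v)=(-u,v)$ on $\mathbb R^d\oplus\mathbb R^k$. Call a set *balanced* if

$$|\langle J(p-p'),p-p'\rangle|\le\delta\|p-p'\|^2$$

for all its points $p,p'$. The set $\{\frac12(a,f(a)):a\in D\}$ is balanced.

Fix finite sets $A\subset B\subset\mathbb R^{d+k}$, with $A$ nonempty and balanced and $|B|\ge2$. Let $X$ be the identity map on $B$.

**Lemma 1.** For positive weights $c$, let $X_0$ be the map of least energy that agrees with $X$ on $A$. Then $|\langle JX_0,X_0\rangle_c|\le\delta\|X\|_c^2$.

*Proof.* The minimizer is the harmonic extension, so $X_0=\Gamma X_A$ for a $|B|\times|A|$ matrix $\Gamma$. By the maximum principle, $\Gamma$ has nonnegative entries and row sums 1. Its rows in $A$ form the identity, and the rows of $L_c\Gamma$ outside $A$ vanish.

Now move the brackets:

$$(\Gamma Y)^TL_c(\Gamma Y')=Y^T(\Gamma^TL_c\Gamma)Y'.$$

The inner dimension $|B|$ has disappeared. The matrix $\Gamma^TL_c\Gamma$ is symmetric with zero row sums, and for $a\ne a'$ its entry is

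$$(L_c\Gamma)_{aa'}=-\sum_{p\ne a}c_{\{a,p\}}\Gamma_{pa'}\le0.$$

So it is the Laplacian of weights $\kappa_e\ge0$ on the pairs of $A$. Therefore

$$|\langle JX_0,X_0\rangle_c|=\Big|\sum_{e\subset A}\kappa_e\langle J\Delta_eX,\Delta_eX\rangle\Big|\overset{(a)}{\le}\delta\sum_{e\subset A}\kappa_e\|\Delta_eX\|^2=\delta\|X_0\|_c^2\overset{(b)}{\le}\delta\|X\|_c^2.$$

Step (a) holds because $A$ is balanced, and (b) because $X_0$ is the minimizer. ∎

To control distances from both sides we also need weights of either sign. Suppose $\|X\|_c=1$ and $|w_e|\le c_e$ for all $e$. On the maps that vanish on $A$, the form $\langle\cdot,\cdot\rangle_c$ is an inner product, and $X_0$ is orthogonal to all such maps. Define an operator $S$ on this space, and elements $b$ and $Z$ of it, by

$$\langle SU,U'\rangle_c=\langle U,U'\rangle_w,\qquad\langle b,U\rangle_c=\langle X_0,U\rangle_w,\qquad Z=X-X_0.$$

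The operator $S$ is self-adjoint with norm at most 1. It acts on each coordinate separately, so it commutes with $J$. Also $\|X_0\|_c$, $\|Z\|_c$ and $\|b\|_c$ are at most 1.

**Lemma 2.** We have $|\langle JX_0,X_0\rangle_w|\le8\delta^{1/3}$, and $|\langle Jb,S^ib\rangle_c|\le32\cdot4^i\delta^{1/3}$ for all $i\ge0$.

*Proof.* For real $|z|\le1/2$ the weights $c+zw$ are positive. Put $X_z=X_0-z(I+zS)^{-1}b$. For every $U$ vanishing on $A$,

$$\langle X_z,U\rangle_{c+zw}=z\langle b,U\rangle_c-z\langle b,U\rangle_c=0.$$

So $X_z$ is the minimizer for these weights. Since $J(X_z-X_0)$ vanishes on $A$,

$$\langle JX_z,X_z\rangle_{c+zw}=\langle JX_0,X_z\rangle_{c+zw}=\langle JX_0,X_0\rangle_c+z\langle JX_0,X_0\rangle_w-z^2\langle Jb,(I+zS)^{-1}b\rangle_c.$$

Call the right side $h(z)$. Lemma 1 gives $|h(z)|\le\delta\|X\|^2_{c+zw}\le2\delta$ for real $|z|\le1/2$. Expanding $(I+zS)^{-1}$ as a geometric series shows that $h$ is holomorphic for $|z|<1$, and that $|h|\le1+\frac12+\frac12=2$ for $|z|\le1/2$. The two-constants estimate bounds its coefficients as claimed. ∎

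Next we need a polynomial. Put

$$\varphi=\frac{(2q-1)\pi}{2M},\qquad\tau=\tan\frac\varphi2,\qquad\alpha=\tau^2,\qquad\beta=\frac\tau M.$$

From $x\le\tan x\le4x/\pi$ on $[0,\pi/4]$ we get $q/(2M)\le\tau\le2q/M\le1$. Hence

$$\frac1{2M^2}\le\beta\le\frac{2q}{M^2}\le\frac1{64},\qquad\frac\beta\alpha\le\frac2q.\tag{2}$$

**Lemma 3.** There are real polynomials $r$ and $g$ such that $r(s)+sg(s)=1$, $|s\,r(s)|\le\beta$ on $[-\alpha,1]$, and $|r|,|g|\le35^M$ on the complex disc $|s|\le8$.

*Proof.* Let $t(s)=T_M(\cos\varphi-(1+\cos\varphi)s)$, where $T_M$ is the Chebyshev polynomial. The argument maps $[-\alpha,1]$ onto $[-1,1]$, so $|t|\le1$ there. Also

$$t(0)=\cos M\varphi=0,\qquad|t'(0)|=\frac{M(1+\cos\varphi)}{\sin\varphi}=\frac1\beta.$$

Take $r(s)=t(s)/(t'(0)s)$ and $g(s)=(1-r(s))/s$. The Chebyshev recurrence gives $|T_M(y)|\le(2|y|+1)^M$, so $|t|\le35^M$ on $|s|=8$. The bounds on $r$ and $g$ follow on this circle, and hence inside it. ∎

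**Lemma 4.** Let $\Lambda=6\cdot35^M$. There are $V:B\to\mathbb R^{d+k}$ and $\Psi:B\to\ell_2$, with $V=JX$ and $\Psi=0$ on $A$, such that every pair at distance $\rho$ satisfies

$$\left|\langle\Delta V,\Delta X\rangle+\|\Delta\Psi\|^2\right|\le16\beta\rho^2,\qquad\|\Delta\Psi\|^2\le\frac{16\beta}{\alpha}\rho^2,\qquad\|\Delta V\|\le\Lambda\rho.\tag{3}$$

*Proof.* Take as variables $V$ and the Gram matrix of $\Psi$, with the prescribed values on $A$. They range over a convex set. For each pair $e$, of length $\rho_e$, consider the four convex functions

$$\pm\frac{\langle\Delta_eV,\Delta_eX\rangle+\|\Delta_e\Psi\|^2}{16\beta\rho_e^2},\qquad\frac{\alpha\|\Delta_e\Psi\|^2}{16\beta\rho_e^2},\qquad\frac{\|\Delta_eV\|^2}{\Lambda^2\rho_e^2}.$$

By the convex alternative, it is enough to bring any one convex combination of all these functions below 1. Let its coefficients be $\lambda_e^+,\lambda_e^-,\lambda_e',\lambda_e''$, and put

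$$w_e=\frac{\lambda_e^+-\lambda_e^-}{2\rho_e^2},\qquad c_e=\frac{\lambda_e^++\lambda_e^-+\lambda_e'+\lambda_e''+\binom{|B|}2^{-1}}{2\rho_e^2}.$$

Then $c_e>0$, $|w_e|\le c_e$ and $\|X\|_c=1$. The combination is at most

$$\frac{\langle V,X\rangle_w+\langle\Psi,\Psi\rangle_w+\alpha\|\Psi\|_c^2}{8\beta}+\frac{2\|V\|_c^2}{\Lambda^2}.\tag{4}$$

If $S$ has an eigenvalue below $-\alpha$, take $V=JX$ and let $\Psi$ be a large multiple of a corresponding eigenvector. Then (4) is negative.

Otherwise the spectrum of $S$ lies in $[-\alpha,1]$. Take $\Psi=0$ and

$$V=J\big(X_0-g(S)b-r(S)Z\big).$$

This agrees with $JX$ on $A$, and $\|V\|_c\le3\cdot35^M=\Lambda/2$. Moreover,

$$\begin{aligned}\langle V,X\rangle_w&\overset{(a)}{=}\langle JX_0,X_0\rangle_w+\langle Jb,Z\rangle_c-\langle Jg(S)b+Jr(S)Z,\;b+SZ\rangle_c\\&\overset{(b)}{=}\langle JX_0,X_0\rangle_w-\langle Jb,g(S)b\rangle_c-\langle JZ,S\,r(S)Z\rangle_c\\&\overset{(c)}{\le}(8+64\cdot35^M)\,\delta^{1/3}+\beta\overset{(d)}{\le}2\beta.\end{aligned}$$

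Step (a) uses $X=X_0+Z$ and the definitions of $b$ and $S$. In (b), the terms containing both $b$ and $Z$ cancel because $r(S)+Sg(S)=I$. Step (c) combines Lemmas 2 and 3, since Cauchy's estimate bounds the $i$-th coefficient of $g$ by $35^M8^{-i}$. Step (d) uses (2) and $e^{10M}\ge144M^2\,35^M$.

So (4) is at most $\frac14+\frac12<1$. ∎

*Proof of Theorem 3.* Let $A_f=\{\frac12(a,f(a)):a\in D\}$ and fix $p_0\in A_f$. Apply Lemma 4 to every finite $B\ni p_0$ with $|B|\ge2$, taking $A=A_f\cap B$. By (3) for the pairs containing $p_0$, the values $V(p)$ and $\langle\Psi(p),\Psi(p')\rangle$ are bounded independently of $B$.

Tychonoff's theorem gives a pointwise limit along a subnet. The limiting kernel is positive semidefinite, so it is the Gram kernel of a map $\Psi$ into a Hilbert space. This map is Lipschitz, so its range is separable and we may take the space to be $\ell_2$. Thus (3) holds on all of $\mathbb R^{d+k}$, with $V(p)=Jp$ and $\Psi(p)=0$ on $A_f$.

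Let $u(p)=p-V(p)$. By (2) and (3), $\langle\Delta V,\Delta p\rangle\le\frac14\|\Delta p\|^2$. Hence

$$\langle\Delta u,\Delta p\rangle\ge\tfrac34\|\Delta p\|^2,\qquad\|\Delta u\|^2\ge\tfrac12\|\Delta p\|^2.\tag{5}$$

So $u$ is injective. It is also onto: it is Lipschitz, so for any $u_0$ and small $t>0$ the map $p\mapsto p-t(u(p)-u_0)$ is a contraction and has a fixed point. Define

$$G(u(p))=p+V(p),\qquad W(u(p))=2\Psi(p).$$

For $p=\frac12(a,f(a))$ we have $u(p)=(a,0)$ and $p+V(p)=(0,f(a))$, as required. Finally,

$$\|\Delta G\|^2+\|\Delta W\|^2-\|\Delta u\|^2=4\left(\langle\Delta V,\Delta p\rangle+\|\Delta\Psi\|^2\right).$$

By (3) and (5), this has modulus at most $128\beta\|\Delta u\|^2$, and $\|\Delta W\|^2\le128(\beta/\alpha)\|\Delta u\|^2$. Now use (2). ∎

### 3.2 Method to construct the online embedding and proof that it keeps distances

Throughout, $K$ is an integer larger than a sufficiently large absolute constant $K_0$. We say that a procedure has *error* $\eta$ if, for every two indices, the squared distances between its outputs add up to $1\pm\eta$ times the squared distance between its inputs.

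**One stage:**
A stage has an integer threshold $m\ge1$ and reads $z_1,z_2,\ldots\in\mathbb R^d$. For each $z_j$ it outputs a *residual* in $\mathbb R^d$, a *sketch* in $\mathbb R^{Km}$ and a *waste* in $\ell_2$.

The stage draws a JL matrix $\Pi$ with $Km$ rows. While $\log(2j)<m$, it outputs the sketch $\Pi z_j$, with zero residual and zero waste. When this prefix ends, let $D$ consist of $0$ and the vectors read so far.

The stage *fails* if $\Pi$ does not preserve squared distances on $D$ within $1\pm6/\sqrt K$. In that case it outputs zeros from then on. Otherwise it fixes $G$ and $W$ from Theorem 3 for $f=\Pi|_D$, with

$$M=\left\lfloor\tfrac1{30}\ln(\sqrt K/6)\right\rfloor,\qquad q=2^{14}.$$

For every later $j$, it outputs $G(z_j,0)$ as its residual and sketch, and $W(z_j,0)$ as its waste. These formulas agree with the outputs already given. The stage therefore has the following properties.

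1. A zero input always gives zero outputs. The residual is zero whenever $\log(2j)<m$.
2. If the input is independent of $\Pi$, the failure probability is at most $2^{2m-3}\cdot2e^{-3m}\le2^{-m}$, because $|D|\le2^{m-1}$.
3. If the stage does not fail, its error is at most $\sigma=C_1/\ln^2K$, with $C_1\ge1$ absolute. Its waste carries at most $1/64$ of each input squared distance.

**Layout:**
A sequence has *layout* $K$ if its coordinates are divided into blocks $h=0,1,2,\ldots$ such that

- block $h$ has $K^{h+3}$ coordinates, and
- block $h$ of the $j$-th vector is zero whenever $\log(2j)<K^h$.

Summing the geometric series, the $j$-th vector then uses only its first $2K^3\log(2j)$ coordinates.

**Refinement:**
Suppose a sequence has layout $K^2$. Its block $i$ has dimension $K^{2i+6}$ and vanishes while $\log(2j)<K^{2i}$. Send this block through four stages, with thresholds $K^{2i+t}$ for $t=1,2,3,4$. Each stage after the first reads the residual of the previous one.

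By property 1, the sketch of stage $t$ vanishes while $\log(2j)<K^{2i+t-1}$. It has dimension $K^{2i+t+1}$, and we assign it to the new block $h=2i+t-1$. The last residual vanishes while $\log(2j)<K^{2i+4}$. It has dimension $K^{2i+6}$, and we assign it to $h=2i+4$.

Thus every piece assigned to block $h$ has dimension $K^{h+2}$ and vanishes while $\log(2j)<K^h$. Doing this for all $i$ assigns at most three pieces to each $h$. We collect all the wastes, by orthogonal sum, into one vector of $\ell_2$.

The old blocks are orthogonal and are processed separately. So, if no stage fails, the whole refinement changes each squared distance by a factor between $(1-\sigma)^4$ and $(1+\sigma)^4$, counting the waste. This holds however many blocks there are.

**The algorithm $\mathcal A_K$:**
A *pass* is a copy of $\mathcal A_{K^2}$ followed by a refinement. All copies and stages use independent coins.

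1. Use Gram–Schmidt on the inputs, in order of arrival, to represent $x_j$ isometrically in the first $j$ coordinates.
2. Put the first $K$ of these coordinates into block 0 unchanged.
3. Send the remaining coordinates into a pass. Send the waste of that pass into a second pass, and continue for $T=\lfloor K/4\rfloor$ passes. Discard the last waste.
4. Concatenate the pieces assigned to each block.

Block $h$ receives at most $3TK^{h+2}+K\le K^{h+3}$ coordinates. After padding, the output has layout $K$.

The recursion is infinite, but it is well defined. A copy is started only when it receives its first nonzero input. Until then it outputs zeros, and it keeps the original numbering of the sequence. The algorithm $\mathcal A_K$ sends only zeros to its passes while $j\le K$. So a copy at depth $v\ge1$ is idle while $j\le K^{2^{v-1}}$. Each $y_j$ therefore depends only on $x_1,\dots,x_j$ and finitely many coins.

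Now we bound the error.

**Lemma 5.** Let $C_2=20C_1$. For every fixed input sequence and every $n$, with probability at least $1-2^{-K/2}$, the algorithm $\mathcal A_K$ has error at most $C_2/\ln^2K$ on the first $n$ vectors.

*Proof.* Fix $n$. If $K\ge n$, the algorithm is an isometry on these vectors. It is therefore enough to deduce the claim for $K$ from the claim for $K^2$.

The input of each copy or stage is independent of its own coins. So the probability that, in some pass, a stage fails or the copy of $\mathcal A_{K^2}$ exceeds its error bound is at most

$$T\Big(2^{-K^2/2}+\sum_{i\ge0}\sum_{t=1}^42^{-K^{2i+t}}\Big)\le5T\,2^{-K}\le2^{-K/2}.$$

Suppose this does not happen. Write $\eta=C_2/\ln^2K$, which is at most $1/20$ for $K\ge K_0$. Each copy of $\mathcal A_{K^2}$ has error at most $\eta/4$, and $\sigma=\eta/20$. So a pass, with its waste counted, has error at most

$$(1+\eta/4)(1+\sigma)^4-1\le\eta/4+5\sigma=\eta/2.$$

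Its waste carries at most a fraction $\frac4{64}(1+\eta/4)(1+\sigma)^3\le\frac18$ of the input squared distance.

Fix two indices up to $n$. Let $a_t$ be their squared distance at the input of pass $t$, and let $a_{T+1}$ be their squared distance in the discarded waste. Let $o_t$ be their squared distance in the pieces kept from pass $t$. Then

$$\Big|\sum_{t=1}^To_t-a_1\Big|\overset{(a)}{\le}a_{T+1}+\frac\eta2\sum_{t=1}^Ta_t\overset{(b)}{\le}\Big(8^{-T}+\frac{4\eta}7\Big)a_1\overset{(c)}{\le}\eta\,a_1.$$

Step (a) sums the inequalities $|o_t+a_{t+1}-a_t|\le\eta a_t/2$. Step (b) uses $a_{t+1}\le a_t/8$. Step (c) holds for $K\ge K_0$. The first $K$ coordinates are kept exactly, so the lemma follows. ∎

*Proof of Theorem 1.* The algorithm does not depend on $n$, and the events in Lemma 5 decrease with $n$. So the lemma holds for the whole sequence. Set

$$K=\max\left\{K_0+1,\ \left\lceil e^{\sqrt{C_2/\varepsilon}}\right\rceil\right\}.$$

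Then $2^{-K/2}\le C_2/\ln^2K\le\varepsilon$. The $j$-th output uses at most $2K^3\log(2j)\le e^{C/\sqrt\varepsilon}\log(2j)$ coordinates. ∎

### 3.3 Proof that the dimension cannot be reduced

The argument uses the quadrilateral identity, as in Enflo (1969). It shows that sums of many early vectors are forced to stay near the span of the early images, although these sums arrive later.

Let $H=\lfloor1/(20\sqrt\varepsilon)\rfloor\ge1$, $s=2^H$ and $m=\lfloor(N-1)/s\rfloor$. The assumptions of Theorem 2 give $s\le N^{1/20}$ and $m\ge\sqrt N\ge2^{10}$.

Take $s$ groups of $m$ vectors $e_{g,i}$, all orthonormal. The sequence consists of all sums that use at most one vector from each group. There are $(m+1)^s\ge N$ of them. We list $0$ and the vectors $e_{g,i}$ first, so they are among the first $N$.

Let $F$ be an embedding that satisfies (1). Let $E$ be the span of the first $N$ images, and let $k=\dim E$.

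Choose $i_1,\dots,i_s$ independently and uniformly from $\{1,\dots,m\}$. For a dyadic interval $I\subset\{1,\dots,s\}$, put

$$x_I=\sum_{g\in I}e_{g,i_g},\qquad U_I=F(x_I)-\mathbb EF(x_I).$$

If $I$ has halves $I'$ and $I''$, then $0,x_{I'},x_I,x_{I''}$ form a square. Its squared sides are $|I|/2$ and its squared diagonals are $|I|$. For any four vectors in cyclic order, $\|v_1-v_2+v_3-v_4\|^2$ equals the sum of the four squared sides minus the two squared diagonals. Hence

$$\|F(0)-F(x_{I'})+F(x_I)-F(x_{I''})\|^2\le2|I|(1+\varepsilon)-2|I|(1-\varepsilon)=4\varepsilon|I|.$$

The vector $Q_I=U_I-U_{I'}-U_{I''}$ is the centered version of the vector on the left, so $\mathbb E\|Q_I\|^2\le4\varepsilon|I|$. Therefore

$$\left(\mathbb E\operatorname{dist}(U_{\{1,\dots,s\}},E)^2\right)^{1/2}\overset{(a)}{\le}\sum_{h=1}^H\Big(\mathbb E\Big\|\sum_{|I|=2^h}Q_I\Big\|^2\Big)^{1/2}\overset{(b)}{\le}2H\sqrt{\varepsilon s}\le\frac{\sqrt s}{10}.$$

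Step (a) uses $U_{\{1,\dots,s\}}=\sum_gU_{\{g\}}+\sum_{|I|\ge2}Q_I$ and $U_{\{g\}}\in E$. Step (b) holds because the $Q_I$ of one length are independent and have mean zero.

By Markov's inequality, at least half of the $m^s$ words $(i_1,\dots,i_s)$ give a centered image within $0.15\sqrt s$ of $E$. At most $2^sm^{s/2}$ words lie within Hamming distance $s/2$ of a given word. So we can greedily choose at least

$$m^{s/2}\,2^{-s-1}\ge m^{s/4}$$

of these good words with pairwise Hamming distance at least $s/2$.

The corresponding sums have pairwise squared distances between $s$ and $2s$. So their centered images are between $0.9\sqrt s$ and $1.5\sqrt s$ apart. The projections of these images onto $E$ are between $0.6\sqrt s$ and $1.5\sqrt s$ apart.

Open balls of radius $0.3\sqrt s$ about the projections are disjoint and lie in one ball of radius $1.8\sqrt s$. Comparing volumes in $E$ gives $6^k\ge m^{s/4}$. Thus

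$$k\ge\frac{s\log m}{4\log6}\ge\frac{s\log N}{21}\ge\frac{2^{1/(20\sqrt\varepsilon)}}{42}\log N,$$

which proves Theorem 2. ∎

## 4. Conclusion

I showed that Euclidean dimension reduction can be done online without knowing the length of the sequence, using $e^{O(1/\sqrt\varepsilon)}\log j$ coordinates for the $j$-th vector. I also showed that this is optimal up to the constant in the exponent, both online and in the offline problem of Elkin, Filtser and Neiman. The algorithm remembers past inputs and obtains its extension maps from an existence proof, so I make no claim about its running time. The guarantee also requires inputs chosen independently of the algorithm's coins.

## References

- D. Achlioptas (2003). Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.* 66.
- K. Ball (1992). Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2.
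- Y. Bartal, A. Filtser, O. Neiman (2019). On notions of distortion and an almost minimum spanning tree with constant average distortion. *J. Comput. Syst. Sci.* 105.
- M. Elkin, A. Filtser, O. Neiman (2015). Prioritized metric structures and embedding. STOC; arXiv:1502.05543.
- P. Enflo (1969). On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.* 8.
- K. Fan, I. Glicksberg, A. J. Hoffman (1957). Systems of inequalities involving convex functions. *Proc. Amer. Math. Soc.* 8.
- A. Filtser, L.-A. Gottlieb, R. Krauthgamer (2020). Labelings vs. embeddings: on distributed representations of distances. SODA; arXiv:1907.06857.
- W. B. Johnson, J. Lindenstrauss (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26.
- S. Mahabadi, K. Makarychev, Y. Makarychev, I. Razenshteyn (2018). Nonlinear dimension reduction via outer bi-Lipschitz extensions. STOC; arXiv:1811.03591.
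- G. J. Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.
- M. Verma (2021). Revisiting Linformer with a modified self-attention with linear complexity. arXiv preprint.
- S. Wang, B. Z. Li, M. Khabsa, H. Fang, H. Ma (2020). Linformer: self-attention with linear complexity. arXiv:2006.04768.
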